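\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ap}{Assumption}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb E}
\newcommand{\rr}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\WW}{\mathcal W}
\newcommand{\EE}{\mathcal E}
\newcommand{\PPP}{\mathscr P}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\begin{document}

\title[Error Bounds Uniform in the Initial Value]
{Sharp Error Bounds Uniform in the Initial Value for Projected Euler Methods for Superlinear SODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An SODE with coercive drift of degree $\gamma>1$ comes down from infinity. We ask whether an explicit modified Euler method can approximate its law in Wasserstein-1 distance uniformly over all initial values and all times bounded away from zero. For one-sided Lipschitz polynomial drifts and bounded elliptic noise, the answer is decided by the degree $q$ of the tangential part of the drift. With the best projection radius, the worst-case error of the projected Euler method is of exact order $\tau|\ln\tau|$ if $q\le1$ and $\tau^{(\gamma-q)/(\gamma-1)}$ if $1<q<\gamma$, and it does not tend to zero if $q=\gamma$. For radial drifts we identify the logarithm as an explicit shift of time. Whenever $q<\gamma$, a graded mesh restores order one. The upper bounds extend to non-polynomial, non-monotone equations with superlinear noise.
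\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with explicit approximations of the stochastic ordinary differential equation (SODE)
\begin{align}\label{SDE}
\dd X_t=b(X_t)\,\dd t+\sigma(X_t)\,\dd W(t),\qquad X_0=x\in\rr^d,
\end{align}
where $W$ is a finite-dimensional Wiener process and the drift $b$ points inwards and grows like $|x|^\gamma$ with $\gamma>1$. The moments of the Euler--Maruyama scheme diverge for such equations \cite{HJK11}. One of the simplest remedies is the projected Euler method (PEM) of \cite{BIK16}. On a mesh $0=t_0<t_1<\cdots$ it reads
\begin{align}\label{PEM}
Z_n=\PPP_{R_n}(Y_n),\qquad Y_{n+1}=Z_n+b(Z_n)\tau_n+\sigma(Z_n)\delta W_n,\qquad Y_0=x.
\end{align}
Here $\tau_n=t_{n+1}-t_n$, $\delta W_n=W(t_{n+1})-W(t_n)$, and $\PPP_R$ is the radial projection onto the ball $\{|x|\le R\}$.

Error bounds that are uniform in time are by now available for many schemes. Pag\`es and Panloup \cite{PP23} treated multiplicative noise and Lipschitz coefficients. Tamed and projected Langevin algorithms with non-convex potentials were analyzed in \cite{NNZ25,PWW25}, and further results for superlinear equations are in \cite{ACO23,BMW24,HL25,HOS26,LMY25}. Our starting point is the work of Liu, Wang, Wu and Zhang \cite{LWWZ25}. For a family of modified Euler methods with step-size $\tau$, which contains a tamed scheme and a PEM, they obtain the Wasserstein-1 bound
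\begin{align}\label{known}
\sup_{n}\WW_1\big(\LL(Y_n^x),\LL(X^x_{t_n})\big)\le C(1+|x|^K)\,\tau|\ln\tau|
\end{align}
for non-contractive equations with bounded elliptic noise.

In these results the constant depends on the initial value. The equation does not suggest that it should, because its solution comes down from infinity: for $t>0$, the moments of $X_t^x$ are bounded independently of $x$ (see \cite{Ban19,BCMMS19} for this phenomenon). The PEM also discards the size of a large initial value at its first step. It is therefore natural to fix $T_0>0$ and ask for the size of
\begin{align}\label{worst}
\EE:=\sup_{x\in\rr^d}\ \sup_{t_n\ge T_0}\WW_1\big(\LL(Y_n^x),\LL(X^x_{t_n})\big).
\end{align}
This is the operator-norm error of the transition kernels, acting from Lipschitz to bounded functions. A bound on $\EE$ holds for every initial law, with no moment condition. We know of no earlier estimate of $\EE$ for a superlinear equation. The splitting scheme of \cite{AKP25} uses the exact flow of the drift and so comes down from infinity, but its error bounds are also weighted in $x$.

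Our main result, Theorem \ref{thm-main}, answers the question for polynomial drifts. Let $q\in\{1,\dots,\gamma\}$ be the degree of the tangential part of $b$, counted as $1$ if it is smaller. For small $T_0$, a constant step-size $\tau$ and a constant radius $R$,
\begin{align}\label{tri}
\inf_R\EE\ \begin{cases}
\asymp\tau|\ln\tau|,& q=1,\\
\asymp\tau^{(\gamma-q)/(\gamma-1)},&1<q<\gamma,\\
\ge1/4,&q=\gamma.
\end{cases}
\end{align}
In the first case the weight in \eqref{known} can thus be removed, and the rate $\tau|\ln\tau|$ is then sharp. The logarithm has a different origin, however. In the proof of \eqref{known} it comes from the last steps, and in our setting these contribute only $\OO(\tau)$. In \eqref{tri} it comes from the first steps, during which the scheme runs ahead of the solution (Theorem \ref{thm-clock}). Accordingly, refining the mesh near $t=0$ gives $\EE=\OO(\tau)$ with $\OO(1/\tau)$ extra steps whenever $q<\gamma$ (Theorem \ref{thm-upper}). Some restriction on the tangential drift is needed for every algorithm (Proposition \ref{prop-any}).

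There are three main difficulties. First, a direct Taylor expansion gives a local error $\tau^2|x|^{2\gamma-1}$, whose sum along the descent from infinity does not tend to zero. We overcome this by proving that the derivatives of the solution of the Kolmogorov equation \emph{decay} in space, the radial one faster than the others. Second, to see the true logarithm we must remove the one caused by Lipschitz test functions. Third, when $q=\gamma$, the directions of the trajectories may follow a complicated flow on the sphere, and lower-order terms of $b$ cannot simply be neglected.

Several tools are borrowed. The error decomposition is that of \cite{TT90}. Using the descent time as a coordinate, and comparing with the deterministic flow uniformly in $x$, are ideas from \cite{BCMMS19} and \cite{Ban19}. For the last steps we use the freezing argument of \cite{FP10}. Logarithmic corrections are classical for slowly convergent deterministic iterations \cite[Chapter 8]{dB58}, as are graded meshes for problems that are singular at $t=0$ \cite{Bru85}.

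Section \ref{sec2} contains the assumptions and the results. Section \ref{sec3} gives moment bounds and regularity estimates. The upper bounds are proved in Section \ref{sec4} and the lower bounds in Section \ref{sec5}.

\section{Settings and main results}\label{sec2}

We write $m=\gamma-1$, $a=\sigma\sigma^T$ and $\rho(x)=(1+|x|^2)^{1/2}$. For $\alpha\in\rr$, let $S^\alpha$ be the space of smooth scalar, vector or matrix functions $h$ with $|D^kh|\le C_k\rho^{\alpha-k}$ for all $k\ge0$. A family is \emph{bounded in $S^\alpha$} if its members share the constants $C_k$. We denote by $C^\infty_{\rm pol}$ the smooth functions whose derivatives all have polynomial growth, and put
\[
[h]_k(x):=\sum_{j=1}^k\rho(x)^j|D^jh(x)|.
\]
A \emph{test function} is a $1$-Lipschitz $\phi\in C_b^\infty(\rr^d)$. By Kantorovich duality, truncation and mollification, $\WW_1(\pi_1,\pi_2)$ is the supremum of $|\pi_1(\phi)-\pi_2(\phi)|$ over test functions.

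The upper bounds hold under the following structural condition.

\begin{ap}\label{A}
There are $\gamma>1$, $\beta\in[0,m)$ and $\lambda_0>0$ such that $b(x)=-g(x)x+f(x)$ with $g$ scalar and
\[
g\in S^m,\quad g\ge\lambda_0\rho^m,\qquad f\in S^{1+\beta},\qquad\sigma\in S^{1+\beta/2},\quad a\ge\lambda_0 I .
\]
\end{ap}

No monotonicity or contractivity is required, and $\sigma$ may grow superlinearly. On the other hand, we ask for more regularity than \cite{LWWZ25}. For instance, $\sigma(x)=2+\sin x$ is excluded.

The classification concerns polynomial drifts with the monotonicity and coercivity properties used in \cite{LWWZ25}.

\begin{ap}\label{B}
The drift $b=b_0+\dots+b_\gamma$ is a polynomial of degree $\gamma>1$, with $b_j$ homogeneous of degree $j$. There are $c_1,c_2\ge0$ and $c_3,\lambda_0>0$ such that, for all $x,y$,
\begin{align}\label{mon}
\langle x-y,b(x)-b(y)\rangle\le c_1|x-y|^2,\qquad\langle x,b(x)\rangle\le c_2-c_3|x|^{\gamma+1}.
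\end{align}
Moreover, $\sigma\in S^0$ and $a\ge\lambda_0I$.
\end{ap}

Let $b_j^\perp(x)$ be the component of $b_j(x)$ orthogonal to $x\neq0$. The \emph{tangential degree} is the smallest integer $q\ge1$ such that $b_j^\perp\equiv0$ for all $j>q$. If $q<\gamma$, then Assumption \ref{A} holds with $\beta=q-1$: for large $|x|$ take
\begin{align}\label{gf}
g(x)=-\langle x,b(x)\rangle/|x|^2,\qquad f(x)=\sum_{j\le q}b_j^\perp(x).
\end{align}

Denote by $\EE(\tau,R)$ the error \eqref{worst} of the PEM with $\tau_n\equiv\tau$ and $R_n\equiv R\in(0,\infty)$.

\begin{thm}\label{thm-main}
Let Assumption \ref{B} hold. There is $T_*>0$ such that the following holds for each $T_0\in(0,T_*]$.
\begin{enumerate}
\item If $q=1$, then $\inf_R\EE(\tau,R)\asymp\tau|\ln\tau|$ as $\tau\to0$.
\item If $1<q<\gamma$, then $\inf_R\EE(\tau,R)\asymp\tau^{(\gamma-q)/(\gamma-1)}$ as $\tau\to0$.
\item If $q=\gamma$, then $\EE\ge1/4$ for every mesh of $[0,\infty)$ with steps at most $T_0$ and every choice of finite radii.
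\end{enumerate}
\end{thm}

\begin{ex}
Let $d\ge2$, $\sigma=I$ and $b=-\nabla U$. The quartic potentials
\[
U=\frac{|x|^4}4-\frac{|x|^2}2,\qquad U=\frac{|x|^4}4+\frac{x_1^3}3,\qquad U=\sum_{i=1}^d\Big(\frac{x_i^4}4-\frac{x_i^2}2\Big)
\]
have $q=1,2,3$. The optimal worst-case error is of order $\tau|\ln\tau|$ for the first and $\tau^{1/2}$ for the second, and it stays above $1/4$ for the third. For $d=1$ one always has $q=1$.
\end{ex}

We now specify the methods that attain these rates. Under Assumption \ref{A}, fix $\mu\ge1$ and $\kappa>0$ with $\kappa^m\limsup_{|x|\to\infty}g(x)|x|^{-m}<1$, and set
\begin{align}\label{mesh}
t_n=\int_0^{n\tau}\min\{s,1\}^{\mu-1}\dd s,\qquad R_n=\kappa\,\tau_n^{-1/m}.
\end{align}
The mesh is uniform for $\mu=1$. For any $\mu$ it reaches time $T$ within $(T+1)/\tau+1$ steps.

\begin{thm}\label{thm-upper}
Let Assumption \ref{A} hold, let $T_0\in(0,1]$, and put $\nu=\mu(1-\beta/m)$. There are $C,\lambda>0$ such that, for all sufficiently small $\tau$ and all $t_N\ge T_0$, the method \eqref{PEM}, \eqref{mesh} satisfies
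\[
\sup_{x\in\rr^d}\WW_1\big(\LL(Y_N^x),\LL(X_{t_N}^x)\big)\le C\tau+Ce^{-\lambda t_N}e_\nu(\tau),\qquad
e_\nu(\tau):=\begin{cases}\tau^\nu,&\nu<1,\\ \tau|\ln\tau|,&\nu=1,\\ \tau,&\nu>1.\end{cases}
\]
In particular, $\EE\le C\tau$ if $\mu>m/(m-\beta)$.
\end{thm}

This yields a bound on the distance to the invariant measure $\pi$ of \eqref{SDE} with neither a logarithm nor a dependence on $x$.

\begin{cor}\label{cor}
In the setting of Theorem \ref{thm-upper},
\[
\sup_{x\in\rr^d}\WW_1(\LL(Y_N^x),\pi)\le C(e^{-\lambda t_N}+\tau),\qquad t_N\ge T_0.
\]
For $\mu=1$, every invariant measure $\pi_\tau$ of the PEM satisfies $\WW_1(\pi_\tau,\pi)\le C\tau$.
\end{cor}

When $f$ and $\sigma$ are sublinear, the whole logarithmic term is an error in time.

\begin{thm}\label{thm-clock}
Let Assumption \ref{A} hold with $f,\sigma\in S^{1-\vartheta}$ for some $\vartheta>0$. Let $\mu=1$, $T_0\in(0,1]$ and
\[
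\Delta_\tau(x):=\frac\gamma2\,\tau\ln\big(1+\min\{|x|,\kappa\tau^{-1/m}\}\big).
\]
Then, for all sufficiently small $\tau$,
\[
\sup_{x\in\rr^d}\ \sup_{t_N\ge T_0}\WW_1\big(\LL(Y_N^x),\LL(X^x_{t_N+\Delta_\tau(x)})\big)\le C\tau .
\]
\end{thm}

For example, if $b(x)=x-|x|^2x$ and $\sigma=I$, the PEM started outside its projection ball is ahead of the solution by $\frac34|\ln\tau|$ steps, up to an error $\OO(\tau)$.

\begin{rk}
The two examples of \cite{LWWZ25} do not attain these rates under Assumption \ref{B}. Their PEM has $R=\tau^{-1/(2\gamma)}$, so for $q<\gamma$ and small $T_0$ Lemma \ref{lm-proj} gives $\EE\ge c\tau^{(\gamma-q)/(2\gamma)}$. Their tamed drift $b_\tau=b\,(1+\tau|x|^{4m})^{-1/4}$ satisfies $\tau|b_\tau(x)|\le|x|/2+1$ for small $\tau$. Jensen's inequality then gives $\ee|Y_{n+1}|\ge\frac12\ee|Y_n|-1$, and so $\EE=\infty$ by Lemma \ref{lm-X}.
\end{rk}

Finally, no method of bounded cost is uniformly accurate for all smooth monotone drifts.

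\begin{prop}\label{prop-any}
Let $d=2$ and $\sigma=I$. There are $T,C>0$ and a family of drifts, bounded in $S^3$ and satisfying \eqref{mon} with $\gamma=3$, $c_1=c_2=0$ and $c_3=1$, with the following property. Every algorithm, possibly adaptive and randomized, that accesses the drift through at most $n\ge1$ point evaluations has $\WW_1$ error at least $1/4$ at time $T$, for some drift in the family and some $|x|\le e^{Cn}$.
\end{prop}

Below, $C,c>0$ and the exponent $K$ may depend on the equation, on $\mu,\kappa,T_0$, and on the order of the moment or derivative considered. They never depend on $x$, $\tau$, the time or the test function. Constants written $C_0$ are also independent of $T_0$. We take $\tau$ small, and in particular $\tau\le T_0/16$.

\section{Estimates of the PEM and Kolmogorov Equation}\label{sec3}

Assumption \ref{A} and \eqref{mesh} are in force in Sections \ref{sec3} and \ref{sec4}. Let $P_t$ be the semigroup of \eqref{SDE}. With the radial derivative $\Lambda=x\cdot\nabla$, its generator is
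\[
L=L_0+M,\qquad L_0=-g\Lambda,\qquad M=f\cdot\nabla+\tfrac12a:D^2 .
\]
Note that $M$ maps $S^\alpha$ into $S^{\alpha+\beta}$.

\subsection{Moment Estimates}

The first lemma is standard. Its proof also applies under Assumption \ref{B}.

\begin{lm}\label{lm-X}
For $p>0$ we have $\ee\rho(X_t^x)^p\le C_0\min\{\rho(x)^p,1+t^{-p/m}\}$. There are a unique invariant measure $\pi$ and $\lambda>0$ such that $\sup|P_th-\pi(h)|\le C_0e^{-\lambda t}\sup|h|$ for bounded measurable $h$.
\end{lm}

\begin{proof}
We may take $p\ge2$. Since $\beta<m$, we have $L\rho^p\le C_0-c\rho^{p+m}$. Thus the solution is global, and $A(t)=\ee\rho(X_t^x)^p$ satisfies $A'\le C_0-cA^{1+m/p}$. This gives the moment bound.

In particular, there is a ball that contains $X_1^x$ with probability at least $1/2$ for every $x$. The diffusion killed on leaving a larger ball has a continuous positive transition density. Hence the measures $P_2(x,\cdot)$ have a common nonzero minorant, and Doeblin's theorem gives the second assertion.
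\end{proof}

To describe one Euler step from a point $y$ with $|y|\le R_n$, we write
\[
r=\rho(y),\quad z=\tau_ng(y),\quad y'=(1-z)y,\quad\eta=\tau_nf(y)+\sigma(y)\delta W_n,
\]
and $Q_nv(y)=\ee v(y'+\eta)$. By the choice of $\kappa$, there is $c_0>0$ such that, for small $\tau$,
\begin{align}\label{step}
\begin{gathered}
\tau_nr^m\le C_0,\qquad 0<z\le1-c_0,\\
|\ee\eta|\le C_0\tau_nr^{1+\beta},\qquad|\eta|_{L^p}\le C_0r(\tau_nr^\beta)^{1/2}.
\end{gathered}
\end{align}
In particular, $c_0r\le\rho(y')\le r$. The scheme comes down from infinity as fast as the solution does.

\begin{lm}\label{lm-Y}
For $p>0$ and $n\ge0$,
\[
\ee\rho(Z_n)^p+\ee\rho(Y_{n+1})^p\le C_0\min\{\rho(x)^p,1+t_{n+1}^{-p/m}\}.
\]
\end{lm}

\begin{proof}
Let $p\ge2$. Taylor's formula and \eqref{step} give $Q_n\rho^p(y)\le\rho(y')^p+C_0\tau_nr^{p+\beta}$, and we have $\rho(y')^p\le r^p-z|y|^2r^{p-2}$. Since $\beta<m$, Jensen's inequality shows that $A_n=\ee\rho(Z_n)^p$ satisfies
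\[
A_{n+1}\le\ee\rho(Y_{n+1})^p\le A_n-2c\tau_nA_n^{1+m/p}+C_0\tau_n .
\]
Define $A$ by $cA^{1+m/p}=C_0$. If $A_n<A$, then $A_{n+1}\le A+C_0$. Otherwise $A_{n+1}\le A_n(1-c\tau_nA_n^{m/p})$, so that $A_{n+1}^{-m/p}\ge A_n^{-m/p}+cm\tau_n/p$. By induction,
\[
A_n\le\max\big\{A+C_0,\ (A_0^{-m/p}+cmt_n/p)^{-p/m}\big\}.
\]
It remains to note that $A_0\le\min\{\rho(x)^p,C_0\tau_0^{-p/m}\}$ and $t_{n+1}\le C_0(t_n+\tau_0)$.
\end{proof}

\subsection{Regularity of Kolmogorov Equation}

We use coordinates in which the stiff part $L_0$ acts on one variable only. Choose a smooth positive function $\zeta$ with
\[
\zeta(x)=\int_1^\infty\frac{\dd s}{s\,g(sx)},\qquad|x|\ge1 .
\]
This is the time that the flow of $L_0$ needs to reach $x$ from infinity. We have $\zeta\in S^{-m}$ and $\zeta\asymp\rho^{-m}$, and $L_0\zeta=1$ for $|x|\ge1$. Let $\psi$ be a smooth positive radial function equal to $1$ for $|x|\le1$ and to $|x|$ for $|x|\ge2$. Put
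\[
\ell=\ln\zeta,\qquad\Theta(x)=x/\psi(x),\qquad\iota=(\ell,\Theta):\rr^d\to\rr^{1+d}.
\]
Then $D\iota\in S^{-1}$, and
\begin{align}\label{imm}
|v|\le C_0\rho(x)|D\iota(x)v|,\qquad x,v\in\rr^d .
\end{align}
Indeed, $D\Theta=I$ for $|x|\le1$. For $|x|\ge1$ write $v=v^\perp+sx$ with $v^\perp\perp x$. The component of $D\Theta\,v$ orthogonal to $x$ is $v^\perp/\psi$, which controls $v^\perp$. Moreover $D\ell\,v=D\ell\,v^\perp-s/(g\zeta)$ with $g\zeta\asymp1$, which controls $s$.

The next lemma is the key estimate.

\begin{lm}\label{lm-flow}
For $h\in C^\infty_{\rm pol}$, $k\ge1$ and $t\in[0,1]$, we have $P_th\in C^\infty_{\rm pol}$ and
\begin{align}\label{flow}
[P_th]_k\le C_0\big(P_t[h]_k^2\big)^{1/2},
\end{align}
with $C_0$ independent of $h$.
\end{lm}

\begin{proof}
\emph{Step 1: truncation.} For $\varepsilon>0$ let $\chi=\zeta/(\zeta+\varepsilon)$. In this proof $X$ denotes the solution of the equation with coefficients $\chi b$ and $\sqrt\chi\,\sigma$, whose generator is $\chi L$. These coefficients lie in $S^1$, so all their derivatives are bounded. Hence $X^x_t$ is smooth in $x$, and its derivatives have all moments and solve the differentiated equations \cite[Section 4.6]{Kun90}. All constants below are independent of $\varepsilon$.

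Put $F(\ell)=(e^\ell+\varepsilon)^{-1}$. Regarding $\chi$ as a function of $\ell$, we have $\chi'=\chi(1-\chi)$, $F'<0$ and $F''=(1-2\chi)F'$. Therefore
\begin{align}\label{chi}
|F^{(j)}|\le C_0|F'|,\qquad|D^j\chi^\alpha|\le C_0\chi^\alpha\rho^{-j}\qquad(j\ge1,\ \alpha=\tfrac12,1).
\end{align}
By It\^o's formula, $U=(U_0,\dots,U_d)=\iota(X)$ satisfies
\[
\dd U=\big(F(U_0)\mathbf e_0+(\chi A)(X)\big)\dd t+(\sqrt\chi\,\Sigma)(X)\,\dd W,
\]
where $\mathbf e_0=(1,0,\dots,0)$, $A=L\iota-\zeta^{-1}\mathbf e_0\in S^\beta$ and $\Sigma=D\iota\,\sigma\in S^{\beta/2}$.

\emph{Step 2: derivatives of the flow.} Start $X$ at $x+s\rho(x)v$ with $|v|=1$. Let $U^j=\partial_s^jU|_{s=0}$ and $\|U\|=\max_{1\le j\le k}|U^j|^{1/j}$. At time $0$ we have $\|U\|\le C_0$. By \eqref{imm}, the chain rule and induction on $j$,
\begin{align}\label{Xj}
|\partial_s^jX|\le C_0\rho(X)\|U\|^j,\qquad1\le j\le k .
\end{align}
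With \eqref{chi}, and with $\chi,\rho$ evaluated at $X$, this gives
\begin{align}\label{soft}
|\partial_s^j(\chi A)(X)|\le C_0\chi\rho^\beta\|U\|^j,\qquad|\partial_s^j(\sqrt\chi\,\Sigma)(X)|\le C_0\sqrt\chi\,\rho^{\beta/2}\|U\|^j .
\end{align}
Let $p=2\cdot k!$, so that each $p/j$ is even. For weights $\theta_j>0$ put
\[
H=\sum_{j=1}^k\theta_j\sum_{i=0}^d(U_i^j)^{p/j}\asymp\|U\|^p .
\]
By \eqref{chi}, $\partial_s^jF(U_0)=F'U_0^j+\OO(|F'|\max_{1\le i<j}|U_0^i|^{j/i})$. Young's inequality then gives
\[
\frac pj(U_0^j)^{p/j-1}\partial_s^jF(U_0)\le|F'|\Big(-(U_0^j)^{p/j}+C_0\sum_{1\le i<j}(U_0^i)^{p/i}\Big).
\]
Choose the weights so that $\theta_i\ge C_0\sum_{j>i}\theta_j$. Then the terms containing $F$ make a nonpositive contribution to the drift of $H$. By \eqref{soft}, this drift is at most $C_0\chi\rho^\beta H$, and the diffusion coefficient of $H$ is at most $C_0\sqrt\chi\,\rho^{\beta/2}H$ in norm.

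\emph{Step 3: a bounded weight.} For $\varkappa>0$ let $w=\exp(-\varkappa\zeta^{1-\beta/m})$. This function is bounded above and away from zero. We have $L_0w\le-c\varkappa\rho^\beta w$ for $|x|\ge1$, and
\[
|Mw|+\rho^{\beta/2}|\sigma^TDw|\le C_\varkappa\rho^{2\beta-m}w .
\]
Hence the drift of $w(X)H$ is at most
\[
\chi\big[(C_0-c\varkappa)\rho^\beta+C_\varkappa\rho^{2\beta-m}\big]w(X)H .
\]
Fix $\varkappa$ with $c\varkappa\ge C_0+1$. Since $2\beta-m<\beta$, the bracket is bounded above. Gronwall's inequality gives $\ee\|U\|^p\le C_0$ for $t\le1$.

By \eqref{Xj}, $|\partial_s^jh(X_t)|\le C_0\|U\|^j[h]_k(X_t)$ for $j\le k$. The Cauchy--Schwarz inequality and polarization yield \eqref{flow} for the truncated semigroup.

Finally, let $\varepsilon\to0$. The truncated solutions converge in probability to the solution of \eqref{SDE}. Their moments are bounded uniformly in $\varepsilon$ and locally uniformly in $x$, because $\chi L\rho^p\le C_0$. Thus the truncated semigroups converge pointwise on continuous functions of polynomial growth. By the Arzel\`a--Ascoli theorem, their action on $h$ converges locally with all derivatives. This proves the lemma.
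\end{proof}

For $h\in C^\infty_{\rm pol}$, It\^o's formula and Lemma \ref{lm-flow} show that $P_th(x)$ is smooth in $(t,x)$ and that $\partial_tP_th=P_tLh=LP_th$.

\begin{lm}\label{lm-u}
Let $\phi$ be a test function and $u(t)=P_t\phi$.
\begin{enumerate}
\item For $k\ge1$ and $t\in(0,1]$, we have $|D^ku(t,x)|\le Ct^{(1-k)/2}\rho(x)^K$.
\item For each $j\ge0$, the functions $e^{\lambda t}L^j(u(t)-\pi(\phi))$ are bounded in $S^0$, uniformly in $t\ge T_0/2$ and $\phi$.
\end{enumerate}
\end{lm}

\begin{proof}
We use the following interior Schauder estimate \cite[Chapter 8]{Kry96}. Suppose that $\partial_sv=\frac12\tilde a:D^2v+\tilde b\cdot Dv$ on $(-1,0]\times\{|y|<1\}$, with smooth time-independent coefficients and $\tilde a\ge I/2$. Then, for $k\ge1$, $|D^kv(0,0)|\le C\sup|v|$, where $C$ depends only on $d$, $k$ and the $C^k$ norms of $\tilde a,\tilde b$.

Fix $x$ and $t_*\in(0,\min\{t,1\}]$. Let $A=a(x)^{1/2}$, so that $|A|\le C\rho(x)^\gamma$ and $|A^{-1}|\le C$, and let $\delta=c\sqrt{t_*}\,\rho(x)^{-3\gamma}$. For any constant $u_0$, the function $v(s,y)=u(t+\delta^2s,x+\delta Ay)-u_0$ solves such an equation with
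\[
\tilde a(y)=A^{-1}a(x+\delta Ay)A^{-1},\qquad\tilde b(y)=\delta A^{-1}b(x+\delta Ay).
\]
We have $\tilde a(0)=I$ and $|D^j\tilde a|\le C\rho(x)^{2\gamma}(\delta|A|)^j$ for $j\ge1$. So for small $c$ the hypotheses hold uniformly in $x$ and $t_*$, and
\begin{align}\label{int}
|D^ku(t,x)|\le Ct_*^{-k/2}\rho(x)^{3\gamma k}\sup_{t-t_*/2\le t'\le t,\ |x'-x|\le\sqrt{t_*}}|u(t',x')-u_0| .
\end{align}

(1) Take $t_*=t$ and $u_0=\phi(x)$, and use $|u(t',x')-\phi(x)|\le\ee|X_{t'}^{x'}-x|\le C\sqrt t\,\rho(x)^\gamma$.

(2) By Lemma \ref{lm-X}, $|u(T_0/8)-\phi(0)|\le C$, and hence $|u(t)-\pi(\phi)|\le Ce^{-\lambda t}$ for $t\ge T_0/8$. Apply \eqref{int} with $t_*=T_0/4$ and $u_0=\pi(\phi)$. For $t\ge T_0/4$, it shows that $h=e^{\lambda t}L^j(u(t)-\pi(\phi))$ and each of its derivatives are bounded by $C\rho^K$. By Lemmas \ref{lm-X} and \ref{lm-flow}, the functions $P_{T_0/4}h$ are bounded in $S^0$.
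\end{proof}

\section{Weak Convergence Analysis and Proofs of Theorems \ref{thm-upper} and \ref{thm-clock}}\label{sec4}

Fix a test function $\phi$ and $T=t_N\ge T_0$. Put $u(t)=P_t\phi$ and $s_n=T-t_{n+1}$. Telescoping gives
\begin{align}\label{tele}
\ee\phi(Y_N)-u(T,x)=\sum_{n=0}^{N-1}(J_n^1+J_n^2),
\end{align}
where
\[
J_n^1=\ee[u(T-t_n,Z_n)-u(T-t_n,Y_n)],\qquad J_n^2=\ee\big[(Q_n-P_{\tau_n})u(s_n)(Z_n)\big].
\]
We begin with one-step estimates, in the notation of \eqref{step}. Let $\Gamma=(g+\Lambda g)/2$.

\begin{lm}\label{lm-one}
Let $v$ and $Lv$ range over a bounded subset of $S^0$. For $|y|\le R_n$ and $x\in\rr^d$,
\begin{align}
|Q_nv(y)-v(y)-\tau_nLv(y)|&\le C\tau_n^2r^{m+\beta},\label{one-a}\\
|v(x)-v(\PPP_{R_n}x)|&\le C\tau_n^3\rho(\PPP_{R_n}x)^{2m+\beta}\le C\tau_n^2\rho(\PPP_{R_n}x)^{m+\beta}.\label{one-b}
\end{align}
Suppose in addition that $\beta=0$, that $f,\sigma\in S^{1-\vartheta}$ with $\vartheta\ge0$, and that $|L^2v|\le C$. Then
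\begin{align}\label{one-c}
\begin{split}
&|Q_nv(y)-v(y)-\tau_nLv(y)-\tau_n^2\Gamma(y)Lv(y)|\\
&\qquad\le C(\tau_n^2+\tau_n^3r^{2m})+C_0\tau_n^2r^{m-\vartheta}\max_{c_0\le s\le1}[v]_3(sy).
\end{split}
\end{align}
Here $C$ depends on the bounds for $v$, but $C_0$ does not.
\end{lm}

\begin{proof}
The radial derivative gains decay: $\Lambda v=(Mv-Lv)/g$ is bounded in $S^{\beta-m}$. Integration along the ray bounds the left side of \eqref{one-b} by $CR_n^{\beta-m}\mathbf 1_{|x|>R_n}$. Since $R_n^{-m}=\kappa^{-m}\tau_n$, this proves \eqref{one-b}.

Let $M_y$ be $M$ with coefficients frozen at $y$. For $h\in S^\alpha$ with $\alpha\ge0$, expand $h(y'+\eta)$ to third order at $y'$. Treating $|\eta|\le\rho(y')/2$ and $|\eta|>\rho(y')/2$ separately, we bound the remainder by $Cr^\alpha[(|\eta|/r)^4+(|\eta|/r)^{4+\alpha}]$. Moreover $|\ee\eta^{\otimes3}|\le Cr^3(\tau_nr^\beta)^2$. Hence, by \eqref{step},
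\begin{align}\label{tay}
Q_nh(y)=h(y')+\tau_nM_yh(y')+\OO(\tau_n^2r^{\alpha+2\beta}).
\end{align}
For $s\in[c_0,1]$, the derivatives of $s\mapsto v(sy)$ are linear combinations of the functions $(\Lambda^jv)(sy)$ with $j\ge1$, so they are $\OO(r^{\beta-m})$. Thus
\[
v(y')=v(y)+\tau_nL_0v(y)+\tfrac12\tau_n^2g^2(\Lambda^2-\Lambda)v(y)+\OO(\tau_n^3r^{2m+\beta}),
\]
and the second-order term is $\OO(\tau_n^2r^{m+\beta})$. Also $|M_yv(y')-Mv(y)|\le Czr^\beta$. Inserting these into \eqref{tay} with $h=v$ gives \eqref{one-a}.

Under the additional hypotheses, the last difference is at most $C_0zr^{-\vartheta}\max_s[v]_3(sy)$. A direct computation gives
\[
g^2(\Lambda^2-\Lambda)v=2\Gamma L_0v+L_0^2v=2\Gamma Lv+(L^2v-MLv)+(g\Lambda Mv-2\Gamma Mv).
\]
The first bracket is bounded, and the second is at most $C_0\rho^{m-\vartheta}[v]_3$ in absolute value. This proves \eqref{one-c}.
\end{proof}

The next lemma shows that the last steps produce no logarithm.

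\begin{lm}\label{lm-last}
We have $\sum_{n:\,s_n<T_0/2}(|J_n^1|+|J_n^2|)\le C\tau$.
\end{lm}

\begin{proof}
Only indices $i$ with $t_i\ge T_0/4$ occur in this proof. For them $c\tau\le\tau_i\le\tau$, and all moments of $Y_i$ and $Z_i$ are bounded by Lemma \ref{lm-Y}. Since $|Z_i-Y_i|\le R_i^{-2m}|Y_i|^{1+2m}$, we have
\begin{align}\label{ZY}
|Z_i-Y_i|_{L^p}\le C\tau^2 .
\end{align}
By Lemma \ref{lm-u}(1), it follows that $|J_n^1|\le C\tau^2$. The strong error of one Euler step gives $|J_{N-1}^2|\le C\tau$.

Let $n\le N-2$ and $s=s_n\ge c\tau$. Let $L_y$ be $L$ with coefficients frozen at $y$. Put $\bar Y_t=y+tb(y)+\sigma(y)W(t)$, $w_t=u(s+\tau_n-t)$ and $h_t=(L_y-L)w_t$. Since $h_t(y)=0$, two applications of It\^o's formula give
\[
(Q_n-P_{\tau_n})u(s)(y)=\int_0^{\tau_n}\ee h_t(\bar Y_t)\,\dd t=\int_0^{\tau_n}\!\!\int_0^t\ee L_yh_t(\bar Y_{t'})\,\dd t'\dd t .
\]
Define $\mathcal A=-\frac12\sum_{i,j,k,l}a_{kl}(\partial_la_{ij})\partial_{ijk}$. In $L_yh_t(\xi)$, every term with three or four derivatives of $w_t$ carries a factor $a(y)-a(\xi)$ or $b(y)-b(\xi)$, except for $-\frac12\sum a_{kl}(y)\partial_la_{ij}(\xi)\partial_{ijk}w_t(\xi)$. So Lemma \ref{lm-u}(1) gives
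\[
|L_yh_t(\xi)-\mathcal Aw_t(y)|\le C(s^{-1/2}+|\xi-y|s^{-3/2})(\rho(y)+\rho(\xi))^K,
\]
and therefore
\begin{align}\label{J2}
|J_n^2|\le\tau^2\sup_{t\le\tau_n}|\ee\mathcal Aw_t(Z_n)|+C(\tau^2s^{-1/2}+\tau^{5/2}s^{-3/2}).
\end{align}

The pointwise bound on $\mathcal Aw_t$ is of order $s^{-1}$. We improve it in the mean. Choose $j<n$ such that $\delta:=t_n-t_j$ lies between $T_0s^{2/3}/8$ and $T_0s^{2/3}/8+\tau$. Then $t_j\ge T_0/4$ and $\delta\asymp s^{2/3}$. Put $\tilde Z=Z_j+\sigma(Z_j)(W(t_n)-W(t_j))$. By \eqref{ZY} and the Burkholder inequality, $|Z_i-Z_j|_{L^p}\le C\sqrt\delta$ for $j\le i\le n$, and hence $|Z_n-\tilde Z|_{L^p}\le C\delta$. Since $|D\mathcal Aw_t|\le Cs^{-3/2}\rho^K$,
\[
|\ee\mathcal Aw_t(Z_n)-\ee\mathcal Aw_t(\tilde Z)|\le C\delta s^{-3/2}.
\]
We can write $\mathcal Aw_t=\operatorname{div}V+V_0$ with $|V|+|V_0|\le Cs^{-1/2}\rho^K$. Given $Z_j$, the vector $\tilde Z$ is Gaussian with covariance at least $\lambda_0\delta I$. Gaussian integration by parts gives $|\ee\mathcal Aw_t(\tilde Z)|\le C\delta^{-1/2}s^{-1/2}$. Both bounds are $\OO(s^{-5/6})$, so \eqref{J2} becomes
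\[
|J_n^2|\le C(\tau^2s_n^{-5/6}+\tau^{5/2}s_n^{-3/2}).
\]
There are $\OO(1/\tau)$ terms and $s_n\ge c(N-1-n)\tau$, so the sum is $\OO(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper} and Corollary \ref{cor}]
Let $s_n\ge T_0/2$. We have $|P_{\tau_n}v-v-\tau_nLv|\le\frac12\tau_n^2\sup|L^2v|$. Lemmas \ref{lm-u}(2), \ref{lm-one} and \ref{lm-Y} therefore give
\begin{align}\label{bulk}
|J_n^1|+|J_n^2|\le Ce^{-\lambda s_n}\tau_n^2\,\ee\rho(Z_n)^{m+\beta}\le Ce^{-\lambda s_n}\tau_n^2\big(1+t_{n+1}^{-1-\beta/m}\big).
\end{align}
The terms with $t_n>1$ sum to $\OO(\tau)$. If $t_n\le1$, then $n\tau\le2$, $t_{n+1}\asymp((n+1)\tau)^\mu$ and $\tau_n\le\tau((n+1)\tau)^{\mu-1}$. So these terms sum to at most
\[
Ce^{-\lambda T}\tau^\nu\sum_{n\le2/\tau}(n+1)^{\nu-2}\le Ce^{-\lambda T}e_\nu(\tau).
\]
Together with \eqref{tele} and Lemma \ref{lm-last}, this proves the theorem.

The first assertion of the corollary follows from the theorem and Lemma \ref{lm-u}(2). For the second, integrate over $x$ with respect to $\pi_\tau$ and let $N\to\infty$.
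\end{proof}

We next extract the leading term on a uniform mesh. Let $n_1=\lceil T_0/(4\tau)\rceil$.

\begin{lm}\label{lm-exp}
Let $\beta=0$, $\mu=1$ and $f,\sigma\in S^{1-\vartheta}$ with $\vartheta\ge0$. Then
\begin{align}\label{exp}
\begin{split}
&|\ee\phi(Y_N)-u(T,x)-\Delta_\tau(x)Lu(T,x)|\\
&\qquad\le C\tau+C_0\tau^2\sum_{n<n_1}\ee\Big[\rho(Z_n)^{m-\vartheta}\max_{c_0\le s\le1}[u(s_n)]_3(sZ_n)\Big].
\end{split}
\end{align}
\end{lm}

\begin{proof}
By \eqref{bulk} and Lemma \ref{lm-last}, the indices $n\ge n_1$ contribute $\OO(\tau)$ to \eqref{tele}. For $n<n_1$ we have $s_n\ge T_0/2$, and we use \eqref{one-b} and \eqref{one-c}. Lemma \ref{lm-Y} gives
\begin{align}\label{sum2}
\tau^2\sum_{n<n_1}\ee\rho(Z_n)^{2m}\le C\sum_{n\ge0}(n+1)^{-2}\le C .
\end{align}
It therefore suffices to prove that
\begin{align}\label{goal}
\tau^2\sum_{n<n_1}\ee[\Gamma(Z_n)Lu(s_n,Z_n)]=\Delta_\tau(x)Lu(T,x)+\OO(\tau).
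\end{align}

Let $w=Lu(T)$ and $v=(w-w(x))^2$. Both $v$ and $Lv=2(w-w(x))Lw+|\sigma^TDw|^2$ are bounded in $S^0$. By \eqref{one-a} and \eqref{one-b}, each Euler step and each projection changes the mean of $v$ by $\OO(\tau)$. Since $v(Y_0)=0$, we get $\ee v(Z_n)\le Ct_{n+1}$. Also $|Lu(s_n)-w|\le Ct_{n+1}$ and $|\Gamma(Z_n)|_{L^2}\le C/t_{n+1}$. Replacing $Lu(s_n,Z_n)$ by $w(x)$ in \eqref{goal} thus costs at most $C\tau^2\sum_{n<n_1}t_{n+1}^{-1/2}\le C\tau$.

Now let $G=\frac12\ln(g\psi)$. Then $G(y)=\frac\gamma2\ln(1+|y|)+\OO(1)$, $DG\in S^{-1}$, and $L_0G=-\Gamma$ for $|y|\ge2$. In particular, $G\in S^m$, $M_yG(y')=\OO(1)$ and $G(y')=G(y)+\tau L_0G(y)+\OO(z^2)$. So \eqref{tay} gives
\[
Q_nG(y)=G(y)-\tau\Gamma(y)+\OO(\tau+\tau^2r^{2m}).
\]
With $R=\kappa\tau^{-1/m}$ we have $|y'|\le(1-c)R$, because either $|y|\le R/2$ or $z\ge c$. The next projection therefore changes $G$ by at most
\[
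C(|y'+\eta|/R-1)_+\le C(|\eta|/R-c)_+\le C|\eta|^2/R^2,
\]
whose mean is $\OO(\tau)$. Summing over $n<n_1$ and using \eqref{sum2}, we obtain
\[
\tau\sum_{n<n_1}\ee\Gamma(Z_n)=G(Z_0)-\ee G(Z_{n_1})+\OO(1)=\Delta_\tau(x)/\tau+\OO(1).
\]
This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-clock}]
We may assume $\vartheta<m$. By Lemmas \ref{lm-u}(2) and \ref{lm-Y}, the last term of \eqref{exp} is at most $C\tau^2\sum_{n<n_1}t_{n+1}^{-1+\vartheta/m}\le C\tau$. Since $\partial_t^2u=L^2u$ is bounded,
\[
u(T+\Delta_\tau(x),x)=u(T,x)+\Delta_\tau(x)Lu(T,x)+\OO(\tau^2|\ln\tau|^2).
\]
Taking the supremum over $\phi$ completes the proof.
\end{proof}

\section{Lower Bounds and Proof of Theorem \ref{thm-main}}\label{sec5}

Except in the last proof, Assumption \ref{B} holds in this section. We take $T_0$ small and let $T=t_N\in[T_0,2T_0]$ be a mesh point. For $q<\gamma$ we use the decomposition \eqref{gf}. We first bound from below the error caused by the initial projection.

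\begin{lm}\label{lm-proj}
If $q<\gamma$ and $T_0$ is small, then $\EE(\tau,R)\ge c(1+R)^{q-\gamma}$ for all $R>0$.
\end{lm}

\begin{proof}
We shall find a multiple $\phi$ of a test function, a unit vector $\theta$ and $r_0\geq1$ such that $u(t)=P_t\phi$ satisfies
\begin{align}\label{rad}
|\Lambda u(T,r\theta)|\ge cr^{q-\gamma},\qquad r\ge r_0 .
\end{align}
Then $|u(T,2r\theta)-u(T,r\theta)|\ge cr^{q-\gamma}$. For $r=\max\{R,r_0\}$ the PEM does not distinguish these two initial values, and the lemma follows.

If $q=1$, take $\phi=\zeta$. Then $L\zeta-1\in S^{-m}$ and $u(t)=\zeta+\int_0^tP_sL\zeta\,\dd s$. In particular, $|Lu(t)-1|\le C_0P_t\zeta\le C_0(\zeta+t)$. With Lemma \ref{lm-flow} we obtain
\begin{align}\label{zeta}
|Lu(t)-1|+[u(t)]_3\le C_0(t+\rho^{-m}),\qquad t\le1 .
\end{align}
Hence $-g\Lambda u(T)=Lu(T)-Mu(T)\ge1/2$ for small $T_0$ and large $|x|$. This gives \eqref{rad}.

If $q>1$, choose $\theta$ with $v=b_q^\perp(\theta)\ne0$, and take $\phi=\langle v,\Theta\rangle$. Then $L\phi\in S^\beta$ with $\beta=q-1$, and Lemmas \ref{lm-flow} and \ref{lm-X} give
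\[
[u(T)-\phi]_1\le C_0\int_0^T(P_s\rho^{2\beta})^{1/2}\dd s\le C_0T^{1-\beta/m}.
\]
For large $r$ we have $D\phi(r\theta)=v/r$ and $f(r\theta)=r^qv+\OO(r^{q-1})$. By Lemma \ref{lm-u}(2), $Lu(T)$ and $a:D^2u(T)$ are bounded. Thus, at the point $r\theta$,
\[
g\Lambda u(T)=Mu(T)-Lu(T)\ge r^\beta\big(|v|^2-C_0T^{1-\beta/m}-C_0/r\big)-C .
\]
This gives \eqref{rad} for small $T_0$.
\end{proof}

For $q=\gamma$ the obstruction is already present in the flow $\Phi_t$ of $\dot x=b(x)$. For a map $F:\rr^d\to\rr^d$, let
\[
\osc F:=\limsup|F(x)-F(x')|\quad\text{as }|x|,|x'|\to\infty\text{ and }\frac x{|x|}-\frac{x'}{|x'|}\to0 .
\]

\begin{lm}\label{lm-osc}
If $q=\gamma$, then $\osc\Phi_t\ge1$ for all sufficiently small $t>0$.
\end{lm}

\begin{proof}
Let $B=b_\gamma$, with flow $\Psi_t$. Rescaling \eqref{mon} gives $\langle v,DB(x)v\rangle\le0$, and $\omega(\theta):=-\langle\theta,B(\theta)\rangle\ge c_3$ for $|\theta|=1$. We have $|\Phi_t(x)|+|\Psi_t(x)|\le C_0t^{-1/m}$ for $t\le1$, and
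\begin{align}\label{scale}
\Psi_t(zx)=z\Psi_{z^mt}(x),\qquad z>0 .
\end{align}
A nonzero solution of $\dot y=B(y)$ satisfies $\frac{\dd}{\dd s}|y|^{-m}=m\omega(y/|y|)$. We shift its time so that it is defined on $(0,\infty)$ and $|y(s)|\asymp s^{-1/m}$.

\emph{Step 1: a splitting of the linearized flow.} Parametrize the orbits by $l=\ln|y|$, which increases backwards in time. Then $\theta_l=y/|y|$ follows an autonomous flow on the sphere, and the variational equation becomes
\[
\dd v/\dd l=A(\theta_l)v,\qquad A=-DB/\omega .
\]
Let $U(l,\theta)$ be its fundamental matrix for $\theta_0=\theta$. The norm $|U(l,\theta)v|$ is nondecreasing in $l$. The vectors for which it is constant on $[0,\infty)$ form the subspace
\[
\mathcal I(\theta)=\bigcap_{l\ge0}\ker\big(U(l,\theta)^TU(l,\theta)-I\big).
\]
Let $k=\max_\theta\dim\mathcal I(\theta)$, and let $\mathcal K$ be the set where the maximum is attained. Take $\theta\in\mathcal K$ and $l\ge0$. Then $U(l,\theta)\mathcal I(\theta)\subset\mathcal I(\theta_l)$. By maximality, equality holds and $\theta_l\in\mathcal K$. Since $U^TU=I$ on $\mathcal I(\theta)$, the matrix $U(l,\theta)$ also maps $\mathcal I(\theta)^\perp$ onto $\mathcal I(\theta_l)^\perp$.

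There is an integer $n$ such that $|U(n,\theta)v|\ge(1+1/n)|v|$ for all $\theta\in\mathcal K$ and $v\perp\mathcal I(\theta)$. Otherwise, take a counterexample $(\theta^n,v^n)$ with $|v^n|=1$ for each $n$, together with an orthonormal basis of $\mathcal I(\theta^n)$. A convergent subsequence yields $k+1$ orthonormal vectors in $\mathcal I(\lim\theta^n)$, which is impossible. Iterating, we find $\alpha\in(0,m)$ such that
\begin{align}\label{expand}
|U(l,\theta)v|\ge ce^{\alpha l}|v|,\qquad\theta\in\mathcal K,\quad v\perp\mathcal I(\theta),\quad l\ge0 .
\end{align}

\emph{Step 2: the case $k=0$.} Now \eqref{expand} holds for all $\theta$ and $v$. Hence $|D\Psi_t(x)|\le C_0\min\{1,(|\Psi_t(x)|/|x|)^\alpha\}$. Since $|b-B|\le C_0(1+|x|^m)$, for $t\le1$ and all $x$ we get
\begin{align*}
|\Phi_t(x)-\Psi_t(x)|&=\Big|\int_0^tD\Psi_{t-s}(\Phi_s(x))\,(b-B)(\Phi_s(x))\,\dd s\Big|\\
&\le C_0\int_0^t\big(1+(t-s)^{-\alpha/m}s^{-1+\alpha/m}\big)\dd s\le C_0 .
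\end{align*}
As $q=\gamma$, some solution $y$ has a non-constant direction. Choose $z>0$ with $zy(z^m)\ne y(1)$. The points $y(s)$ and $zy(s)$ lie on one ray and tend to infinity as $s\to0$. By \eqref{scale}, their images under $\Psi_1$ tend to $y(1)$ and $zy(z^m)$. So $\osc\Psi_1>0$. Using \eqref{scale} again,
\[
\osc\Phi_t\ge t^{-1/m}\osc\Psi_1-C_0\ge1\qquad\text{for small }t .
\]

\emph{Step 3: the case $k\ge1$.} By \eqref{scale}, for each $t$ there is a solution $y$ whose direction at time $t$ lies in $\mathcal K$. Put $l_0=\ln|y(t)|$, which is large when $t$ is small. We construct solutions $y+\xi$ of $\dot x=b(x)$ on $(0,t]$ by the Lyapunov--Perron method. In the variable $l\ge l_0$, the equation for $\xi$ is
\[
\frac{\dd\xi}{\dd l}=A(\theta_l)\xi+\mathcal N(l,\xi),\qquad\mathcal N=-\frac{b(y+\xi)-B(y)-DB(y)\xi}{\omega(\theta_l)|y|^m}.
\]
For $|\xi|\le e^{l/4}$ we have
\[
|\mathcal N|\le C_0(1+|\xi|^2e^{-l})\le C_0,\qquad|D_\xi\mathcal N|\le C_0(1+|\xi|)e^{-l}\le C_0e^{-3l/4}.
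\]
Let $V(l,l')$ be the evolution operator of the linear equation and $\Pi_l$ the orthogonal projection onto $\mathcal I(\theta_l)$. By Step 1, $V(l,l')\Pi_{l'}$ has operator norm $1$ for $l\ge l'\ge l_0$, and $|V(l,l')(I-\Pi_{l'})|\le C_0e^{-\alpha(l'-l)}$ for $l'\ge l\ge l_0$. For $v\in\mathcal I(\theta_{l_0})$ with $|v|\le1$, define
\begin{align*}
(\mathcal T\xi)(l)=V(l,l_0)v&+\int_{l_0}^lV(l,l')\Pi_{l'}\mathcal N(l',\xi(l'))\,\dd l'\\
&-\int_l^\infty V(l,l')(I-\Pi_{l'})\mathcal N(l',\xi(l'))\,\dd l' .
\end{align*}
Consider the unit ball of continuous functions with the norm $\sup_le^{-l/4}|\xi(l)|$. On it, $|\mathcal T\xi(l)|\le C_0(1+l-l_0)$, and $\mathcal T$ has Lipschitz constant at most $C_0e^{-l_0/2}$. So for large $l_0$ the map $\mathcal T$ is a contraction of this ball.

The fixed point gives a solution $x^v=y+\xi$ with $\Pi_{l_0}\xi(l_0)=v$ and $|\xi|\le|y|^{1/4}$. Take $|v|=1$. As $s\to0$, the points $x^v(s)$ and $x^0(s)$ tend to infinity and the difference of their directions tends to zero. Their images under $\Phi_t$ tend to $x^v(t)$ and $x^0(t)$, and $|x^v(t)-x^0(t)|\ge1$.
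\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
The upper bounds in (1) and (2) are Theorem \ref{thm-upper} with $\mu=1$ and $\beta=q-1$. We prove the lower bounds.

(1) If $R\le\tau^{-3/(4m)}$, Lemma \ref{lm-proj} gives $\EE(\tau,R)\ge c\tau^{3/4}$.

Otherwise take $|x|=\tau^{-1/(2m)}$, and let $Y$ be the PEM with radius $\kappa\tau^{-1/m}$. It coincides up to time $T$ with the PEM of radius $R$ unless $\max_{n\le N}|Y_n|>\tau^{-3/(4m)}$. By Lemma \ref{lm-Y} with $p=8m$, this event has probability at most $CN\tau^2\le C\tau$. Since $\zeta$ is bounded and Lipschitz, it suffices to bound the error of $Y$ on $\phi=\zeta$ from below.

Apply Lemma \ref{lm-exp} with $\vartheta=0$. By \eqref{zeta}, $Lu(T,x)\ge1/2$, and the last term in \eqref{exp} is at most
\[
C_0\tau^2\sum_{n<n_1}\big(T\,\ee\rho(Z_n)^m+1\big)\le C_0T\tau|\ln\tau|+C\tau .
\]
Moreover $\Delta_\tau(x)\ge\frac\gamma{4m}\tau|\ln\tau|$. Therefore
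\[
\ee\zeta(Y_N)-\ee\zeta(X_T^x)\ge\Big(\frac\gamma{8m}-C_0T\Big)\tau|\ln\tau|-C\tau ,
\]
and the bracket is positive for small $T_0$.

(2) Choose $C_1$ so large that $|y+\tau b(y)|\ge2|y|$ whenever $|y|\ge C_1\tau^{-1/m}$. If $R\le C_1\tau^{-1/m}$, Lemma \ref{lm-proj} gives $\EE(\tau,R)\ge c\tau^{(\gamma-q)/m}$.

For larger $R$, start at $|x|=R$. Each noise increment exceeds $R$ in norm with probability at most $C\tau^2$. So with probability at least $1-C\tau$ we have $|Y_n|\ge R$ for all $n\le N$. Hence $\EE(\tau,R)\ge\ee|Y_N|-\ee|X_T^x|\ge R/2-C\ge1$ for small $\tau$.

(3) By It\^o's formula, \eqref{mon} and the boundedness of $\sigma$, we have $\ee|X_T^x-\Phi_T(x)|^2\le C_0T$ for all $x$. The mean $F(x)=\ee Y_N^x$ is a continuous function of $\PPP_{R_0}(x)$, so $\osc F=0$. Since $|F(x)-\ee X_T^x|\le\EE$, Lemma \ref{lm-osc} gives
\[
1\le\osc\Phi_T\le2\EE+2\sqrt{C_0T}.
\]
Thus $\EE\ge1/4$ for small $T_0$.
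\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-any}]
Let $\chi\in C_c^\infty((0,1))$ have integral $1$, and let $x^\perp=(-x_2,x_1)$. Put
\[
b^{(0)}(x)=-|x|^2x,\qquad b^{(j)}(x)=b^{(0)}(x)+\varepsilon\chi(\ln|x|-j)|x|^2x^\perp\quad(j\ge1).
\]
This family is bounded in $S^3$. Since $Db^{(0)}\le-|x|^2I$, it satisfies \eqref{mon} as stated for a small fixed $\varepsilon>0$. In particular, $\ee|X_T^x-\Phi_T^{(j)}(x)|\le\sqrt{2T}$ for each drift $b^{(j)}$ and its flow $\Phi^{(j)}$.

Fix $T$ with $\sqrt{2T}\le1/8$ and $\sqrt T\le\sin(\varepsilon/2)$, and an integer $j_0\ge1$ with $e^{j_0}\ge(2T)^{-1/2}$. Let $|x|=e^{j_0+8n}$ and $j_0\le j<j_0+8n$. All the flows have the same radial motion, with $(4T)^{-1/2}\le|\Phi_T^{(0)}(x)|\le e^{j_0}$. Crossing the annulus $\{e^j<|y|<e^{j+1}\}$ turns $\Phi^{(j)}$ through the angle $\varepsilon$. Hence $|\Phi_T^{(j)}(x)-\Phi_T^{(0)}(x)|\ge1$. For $\phi=\min\{1,|\cdot-\Phi_T^{(0)}(x)|\}$, the exact means under $b^{(0)}$ and $b^{(j)}$ therefore differ by at least $3/4$.

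Run the algorithm on $b^{(0)}$. One of the $8n$ annuli is queried with probability at most $1/8$. For the corresponding $j$, the outputs on $b^{(0)}$ and $b^{(j)}$ agree with probability at least $7/8$. The two errors on $\phi$ thus add up to at least $5/8$, and one of them exceeds $1/4$.
\end{proof}

\end{document}
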